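\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newcommand*{\mc}[1]{\mathcal{#1}}
\newcommand*{\wt}[1]{\widetilde{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gr}{\mathrm{Gr}(n,k)}
\newcommand{\St}{\mathrm{St}(n,k)}
\newcommand{\bV}{V_\bullet}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\sinc}{sinc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Grassmannian Interpolation of Low-Pass Graph Filters:\\
An Elementary Proof of the Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-pass filters on a parametric graph family can be approximated by
interpolating their low-frequency subspaces in normal coordinates on the
Grassmann manifold. Savostianov, Schaub and Stamm bounded the subspace error
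of this scheme using perturbation theory for singular vectors and analytic
eigendecompositions; other estimates of this type rest on curvature
comparison. We give a short, self-contained proof that needs none of these
tools. The double-angle formulas and the triangle inequality control the
exponential map, and an integral for the arctangent shows that the logarithm
is smooth. The argument yields the optimal constant $\sqrt2$, removes the
full-rank assumption on the tangent vectors, and replaces analyticity by
finitely many continuous derivatives.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In graph signal processing, the eigenvectors of a shift operator, such as the
graph Laplacian, play the role of Fourier modes \cite{ortega}. A low-pass
filter keeps the first $k$ modes, so on a parametric family $\mc G(t)$ it
calls for a new $k$-dimensional subspace $\mc V(t)$ at every $t$. To avoid
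solving an eigenvalue problem each time, one can compute $\mc V(t)$ at a few
nodes, send these subspaces to a tangent space of the Grassmann manifold by
the logarithm, interpolate there, and return by the exponential.

Savostianov, Schaub and Stamm applied this scheme to graph filters. Their main
theorem \cite[Theorem~III.1]{sss} bounds the subspace error at Chebyshev nodes
by $4(4C/\sigma_{\min}+1)$ times the classical Lagrange remainder bound. Here
$C>0$ is a constant, the trajectory is assumed analytic, and the singular
values of its logarithm are assumed to be at least $\sigma_{\min}>0$. Their
proof follows the three factors of a singular value decomposition (SVD)
separately. It invokes Stewart's theorem \cite{stewart} for the singular
vectors, Mirsky's theorem for the singular values, and Rellich's theorem
\cite{rellich}, twice, for smoothness in $t$.

A second approach goes through curvature \cite{zimmermann}. Jacobsson
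\emph{et al.} \cite[Theorem~3]{jacobsson} deduce from Toponogov's comparison
theorem that, in a geodesically convex normal chart of a nonnegatively curved
manifold, the exponential does not increase the approximation error. Alber
\emph{et al.} \cite{alber} extend this to Grassmannians of Hilbert spaces and
combine it with the analyticity of the logarithm. A third approach uses Lie
groups: the matrix exponential is nonexpansive on skew-symmetric matrices, and
Szarek \cite[Lemma~4 and Section~4]{szarek} carries this classical fact over
to homogeneous spaces, including the Grassmannian, by the quotient map. Error
bounds are also available for maximum-volume coordinates \cite{jensen} and for
recursive geodesic interpolation \cite{leung}.

We prove the theorem of \cite{sss} directly from the formulas that define the
scheme, without perturbation theory, curvature or matrix exponentials. The
main step is that reflecting the base point in the subspace $\Exp(\Delta)$
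gives $\Exp(2\Delta)$. By the triangle inequality, doubling two tangent
vectors therefore at most doubles the distance between their exponentials.
Hence the global Lipschitz constant of $\Exp$ can be read off at the origin,
where it is $\sqrt2$. Smoothness of the logarithm comes from a single integral
formula, and Rolle's theorem finishes the proof (Theorem~\ref{thm:main}).

Our contribution is the short argument; the Lipschitz inequality itself can
also be obtained by the second and third approaches. The devices we use have
classical origins. Subspaces are encoded by reflections in
\cite{daviskahan,lai}. Repeated halving is applied to the matrix exponential
in the proof of \cite[Lemma~4]{szarek}, and our doubling inequality is a
reversed form of Busemann's midpoint condition for nonpositive curvature
\cite{busemann}. The arctangent integral is the analogue of a standard formula
for the matrix logarithm \cite[Chapter~11]{higham}. The proof does not depend
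on any of these references.

\subsection*{Outline}
Section~\ref{sec:setting} fixes the notation and recalls the interpolation
scheme. Section~\ref{sec:error} treats the exponential and the logarithm,
proves the error bound, and discusses its assumptions and sharpness.
Section~\ref{sec:conclusion} gives a brief summary.

\section{Eigenspace Interpolation}
\label{sec:setting}

\subsection{Subspaces and matrix representations}

Let $\Gr$ be the set of $k$-dimensional subspaces of $\R^n$ and let
$\St=\{V\in\R^{n\times k}\mid V^\top V=I\}$. We call $V\in\St$ a \emph{Stiefel
representative} of its column space $[V]\in\Gr$. The projector $D=VV^\top$
depends only on $[V]$, and so does the reflection $2D-I$, which is symmetric
and orthogonal. As in \cite{sss}, errors are measured by
\begin{equation*}
  d_F(V,\wt V)=\|VV^\top-\wt V\wt V^\top\|_F .
\end{equation*}
For graph filters, $\mc V(t)=[V(t)]$ is spanned by the first $k$ eigenvectors
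of the shift operator of $\mc G(t)$, but the analysis applies to any subspace
trajectory.

We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. In a thin SVD
$U\xi W^\top$ of an $n\times k$ matrix, $U\in\St$, $W$ is a $k\times k$
orthogonal matrix, and $\xi$ is diagonal with nonnegative entries, which may
vanish or coincide. Scalar functions act on symmetric matrices through their
eigenvalues, and $\sinc x=(\sin x)/x$ with $\sinc0=1$.

\subsection{Interpolation in normal coordinates}

Fix a base point $\bV\in\St$. A \emph{tangent vector} is a matrix
$\Delta\in\R^{n\times k}$ with $\bV^\top\Delta=0$. The next two maps are the
standard ones \cite{edelman,handbook}, in the form used in \cite{sss}; we omit
the base point from their notation.

\begin{definition}[Grassmann exponential]
For a tangent vector with thin SVD $\Delta=U\xi W^\top$, set
\begin{equation}\label{eq:exp}
  \begin{aligned}
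    \Exp(\Delta)&=(\bV W\cos\xi+U\sin\xi)\,W^\top\\
                &=\bV\cos\Theta+\Delta\sinc\Theta,
  \end{aligned}
\end{equation}
where $\Theta=W\xi W^\top=(\Delta^\top\Delta)^{1/2}$.
\end{definition}

The second line shows that the choice of SVD is irrelevant. Together with
$\bV^\top\Delta=0$, it also shows that $Y=\Exp(\Delta)$ satisfies
\begin{equation}\label{eq:overlap}
  Y^\top\bV=\cos\Theta,\quad Y^\top Y=\cos^2\Theta+\sin^2\Theta=I .
\end{equation}

\begin{definition}[Grassmann logarithm]
For $V\in\St$ with $\bV^\top V$ invertible, set
\begin{equation}\label{eq:log}
  \begin{aligned}
    L&=V(\bV^\top V)^{-1}-\bV=U\xi W^\top\quad\text{(thin SVD)},\\
    \Log(V)&=U\arctan(\xi)\,W^\top .
  \end{aligned}
\end{equation}
\end{definition}

Consider a trajectory $[V(t)]$, $t\in[-1,1]$, and put $\Delta(t)=\Log(V(t))$.
Given distinct nodes $t_0,\dots,t_N$ with Lagrange basis polynomials $\ell_j$,
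the interpolant of \cite[Algorithm~1]{sss} is
\begin{equation}\label{eq:scheme}
  \wt\Delta(t)=\sum_{j=0}^N\ell_j(t)\,\Delta(t_j),\qquad
  \wt V(t)=\Exp\big(\wt\Delta(t)\big).
\end{equation}

\section{Error Analysis}
\label{sec:error}

\subsection{Sensitivity of the exponential map}

We begin with the way an error in the tangent space is passed to the manifold.

\begin{lemma}[Lipschitz Bound]\label{lem:exp}
For all tangent vectors $\Delta$ and $\wt\Delta$,
\begin{equation*}
  d_F\big(\Exp(\Delta),\Exp(\wt\Delta)\big)\le\sqrt2\,\|\Delta-\wt\Delta\|_F .
\end{equation*}
\end{lemma}

\begin{IEEEproof}
For $s\ge0$, let $Y_s=\Exp(s\Delta)$ and $R_s=2Y_sY_s^\top-I$. Define
$\wt Y_s$ and $\wt R_s$ from $\wt\Delta$ in the same way, and put
\begin{equation*}
  \varphi(s)=d_F(Y_s,\wt Y_s)=\tfrac12\|R_s-\wt R_s\|_F .
\end{equation*}
By \eqref{eq:exp}, \eqref{eq:overlap} and the double-angle formulas
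$2\cos^2x-1=\cos2x$ and $\sinc x\cos x=\sinc2x$,
\begin{equation}\label{eq:double}
  \begin{aligned}
    R_s\bV&=2Y_s\cos(s\Theta)-\bV\\
          &=\bV\cos(2s\Theta)+2s\Delta\sinc(2s\Theta)=Y_{2s}.
  \end{aligned}
\end{equation}
Since $R_s^2=I$ and $R_0=\wt R_0=2\bV\bV^\top-I$, it follows that
$R_{2s}=R_sR_0R_s$, and likewise $\wt R_{2s}=\wt R_sR_0\wt R_s$. Thus
\begin{equation*}
  R_{2s}-\wt R_{2s}=(R_s-\wt R_s)R_0R_s+\wt R_sR_0(R_s-\wt R_s).
\end{equation*}
Orthogonal factors preserve the Frobenius norm, so
$\varphi(2s)\le2\varphi(s)$. By iteration,
\begin{equation}\label{eq:halving}
  \varphi(1)\le2^m\varphi(2^{-m})\qquad\text{for all }m\in\mathbb N .
\end{equation}

As $s\to0$, \eqref{eq:exp} gives $Y_s=\bV+s\Delta+\mc O(s^2)$, and similarly
for $\wt Y_s$. With $E=\Delta-\wt\Delta$ we obtain
\begin{equation*}
  \lim_{s\to0^+}\frac{\varphi(s)}{s}=\|E\bV^\top+\bV E^\top\|_F=\sqrt2\,\|E\|_F,
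\end{equation*}
because both summands have norm $\|E\|_F$ and are orthogonal to each other by
$\bV^\top E=0$. Now let $m\to\infty$ in \eqref{eq:halving}.
\end{IEEEproof}

\subsection{Smoothness of the logarithm}

The SVD factors in \eqref{eq:log} need not depend smoothly on the subspace, so
we eliminate them.

\begin{lemma}[Integral Form of the Logarithm]\label{lem:log}
Let $V\in\St$ with $\bV^\top V$ invertible, and let $D=VV^\top$. Then
\begin{equation}\label{eq:integral}
  \begin{aligned}
    L&=D\bV(\bV^\top D\bV)^{-1}-\bV,\\
    \Log(V)&=\int_0^1L\,(I+s^2L^\top L)^{-1}\,ds .
  \end{aligned}
\end{equation}
In particular, $\Log(V)$ is a tangent vector and a $C^\infty$ function of $D$.
Moreover, $[\Exp(\Log(V))]=[V]$.
\end{lemma}

\begin{IEEEproof}
The formula for $L$ follows from $D\bV=V(V^\top\bV)$ and
$\bV^\top D\bV=(\bV^\top V)(V^\top\bV)$. The integrand equals
$U\xi(I+s^2\xi^2)^{-1}W^\top$, and $\int_0^1x(1+s^2x^2)^{-1}ds=\arctan x$.
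This proves \eqref{eq:integral}, and tangency follows from $\bV^\top L=0$.

The matrix $L$ is rational in $D$ with denominator
$\det(\bV^\top D\bV)\ne0$. The integrand is rational in $(s,L)$ with
denominator $\det(I+s^2L^\top L)\ge1$. Differentiation under the integral sign
therefore gives smoothness.

Finally, $\theta=\arctan\xi$ satisfies $\sin\theta=\xi\cos\theta$, so
\begin{equation*}
  \begin{aligned}
    \Exp(\Log(V))&=(\bV W+U\xi)\cos(\theta)\,W^\top\\
                 &=(\bV+L)\,W\cos(\theta)\,W^\top .
  \end{aligned}
\end{equation*}
As $\bV+L=V(\bV^\top V)^{-1}$, this is $V$ times an invertible matrix.
\end{IEEEproof}

\subsection{Lagrange interpolation error}

It remains to apply the textbook remainder argument, which we do in the
direction of the error matrix.

\begin{theorem}[Interpolation Error]\label{thm:main}
Let $N\ge0$ and let $t_j=\cos\big(\frac{2j+1}{2N+2}\pi\big)$, $j=0,\dots,N$,
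be the Chebyshev nodes. Let $\mc V:[-1,1]\to\Gr$ be a trajectory with
arbitrary Stiefel representatives $V(t)$. Suppose that
\begin{itemize}
  \item the projector $D(t)=V(t)V(t)^\top$ is of class $C^{N+1}$;
  \item $\bV^\top V(t)$ is invertible for every $t\in[-1,1]$.
\end{itemize}
Then $\Delta(t)=\Log(V(t))$ is of class $C^{N+1}$, and for every $t\in[-1,1]$
the interpolant \eqref{eq:scheme} satisfies
\begin{equation}\label{eq:main}
  d_F\big(V(t),\wt V(t)\big)\le\sqrt2\;
  \frac{\max_{\tau\in[-1,1]}\|\Delta^{(N+1)}(\tau)\|_F}{2^N(N+1)!}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:log}, $\Delta$ is of class $C^{N+1}$, both $\Delta(t)$ and
$\wt\Delta(t)$ are tangent vectors, and $[V(t)]=[\Exp(\Delta(t))]$. Fix $t$
and put $E=\Delta(t)-\wt\Delta(t)$. Lemma~\ref{lem:exp} gives
\begin{equation}\label{eq:transfer}
  d_F\big(V(t),\wt V(t)\big)\le\sqrt2\,\|E\|_F .
\end{equation}
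We may assume $E\ne0$, so that $t$ is not a node. With
$\omega(\tau)=\prod_{j=0}^N(\tau-t_j)$, the scalar function
\begin{equation*}
  g(\tau)=\omega(t)\,\big\langle E,\Delta(\tau)-\wt\Delta(\tau)\big\rangle
          -\omega(\tau)\,\|E\|_F^2
\end{equation*}
vanishes at the $N+2$ points $t,t_0,\dots,t_N$. By Rolle's theorem,
$g^{(N+1)}(\eta)=0$ for some $\eta\in(-1,1)$. Since $\wt\Delta$ has degree at
most $N$, this reads
\begin{equation*}
  (N+1)!\,\|E\|_F^2=\omega(t)\,\big\langle E,\Delta^{(N+1)}(\eta)\big\rangle .
\end{equation*}
At the Chebyshev nodes $\omega=2^{-N}T_{N+1}$, where
$T_{N+1}(\cos x)=\cos((N+1)x)$, so $|\omega(t)|\le2^{-N}$. The
Cauchy--Schwarz inequality now yields
\begin{equation*}
  \|E\|_F\le\frac{\|\Delta^{(N+1)}(\eta)\|_F}{2^N(N+1)!},
\end{equation*}
and \eqref{eq:main} follows from \eqref{eq:transfer}.
\end{IEEEproof}

\begin{remark}[The original statement]
In \cite[Theorem~III.1]{sss}, $D(t)$ is real analytic, $\bV^\top V(t)$ is
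invertible, and $\sigma_k(\Delta(t))\ge\sigma_{\min}>0$. The conclusion there
is \eqref{eq:main}, for every $N$, with $4(4C/\sigma_{\min}+1)$ in place of
$\sqrt2$. These hypotheses imply ours for every $N$, and that factor exceeds
$4$ for any $C>0$. Hence Theorem~\ref{thm:main} contains the original theorem
in full.
\end{remark}

\begin{remark}[Optimality of the constant]
Take $n=2$, $k=1$, $\bV=(1,0)^\top$ and $V(t)=(\cos a(t),\sin a(t))^\top$,
where $a=\pi/4+\varepsilon T_{N+1}$ and $0<\varepsilon<\pi/4$. Then
$\Delta(t)=(0,a(t))^\top$ and $\wt\Delta(t)=(0,\pi/4)^\top$. At $t=1$ the two
sides of \eqref{eq:main} are $\sqrt2\sin\varepsilon$ and
$\sqrt2\,\varepsilon$. Letting $\varepsilon\to0$ shows that $\sqrt2$ cannot be
lowered for any $N$, even under the hypotheses of \cite{sss}.
\end{remark}

\begin{remark}[Rank-deficient tangent vectors]
Removing $\sigma_{\min}$ matters for graph filters. If $[V]$ and $[\bV]$ share
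a nonzero vector $Vy=\bV w$, then $\bV^\top Vy=w$. Hence $Lw=0$, and
$\Log(V)w=0$ by \eqref{eq:integral}. The low-frequency subspace of the
unnormalized Laplacian of a connected graph always contains the constant
vector. If the trajectory and the base point both come from such graphs, then
$\Delta(t)$ is rank-deficient for every $t$, which Theorem~\ref{thm:main}
allows.
\end{remark}

\begin{remark}[Stiefel representatives]
The intermediate estimate \cite[Lemma~III.1]{sss} compares the bases returned
by the exponential, and it is recovered as well. By \eqref{eq:double},
$Y_1-\wt Y_1=(R_{1/2}-\wt R_{1/2})\bV$, so Lemma~\ref{lem:exp} gives
\begin{equation*}
  \|\Exp(\Delta)-\Exp(\wt\Delta)\|_F\le2\varphi(\tfrac12)
  \le\sqrt2\,\|\Delta-\wt\Delta\|_F .
\end{equation*}
\end{remark}

\begin{remark}[Procrustes logarithm]
A second recipe for the logarithm in \cite{sss} applies $\arcsin$ to the
singular values of $(I-\bV\bV^\top)VQ$, where $Q$ is the orthogonal polar
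factor of $V^\top\bV$. It returns the same matrix as \eqref{eq:log}. Indeed,
let $\Log(V)=U\theta W^\top$ with $\theta=\arctan\xi$. By
Lemma~\ref{lem:log}, $\Exp(\Log(V))=VQ'$ for an orthogonal $Q'$, and
\eqref{eq:overlap} gives $V^\top\bV=Q'\,W\cos(\theta)W^\top$. Since
$\cos\theta$ is positive definite, uniqueness of the polar decomposition
forces $Q'=Q$. Thus $(I-\bV\bV^\top)VQ=U\sin(\theta)W^\top$, and the recipe
returns $U\theta W^\top$. Theorem~\ref{thm:main} therefore covers both
implementations.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The error bound of \cite{sss} follows from the doubling identity
\eqref{eq:double}, the integral \eqref{eq:integral} and Rolle's theorem. No
singular vector is perturbed or differentiated, which is why the rank
condition and analyticity are not needed. The rule for choosing
$\wt\Delta(t)$ enters only after \eqref{eq:transfer}. Error bounds for other
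approximations in the tangent space, such as splines or multivariate
interpolants, thus pass to the low-frequency subspaces with the same factor
$\sqrt2$.

\end{document}
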